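# Training Partitioned Learned Bloom Filters: Sample Lower Bounds and the Price of Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter (PLBF) saves space according to the KL divergence between the scores of keys and of non-key queries. Vaidya, Knorr, Mitzenmacher and Kraska trained the scoring model with squared loss, and left open whether the divergence would be a better loss. We answer this question in the worst case, for independent samples, a finite model class of description length $d$, exact empirical optimization, and expected false positive rate $F$.

With $m\ge d$ sampled queries, training on a divergence capped at likelihood ratio $\min(1/F,m/d)$ attains the best capped divergence in the class, up to a constant per key. It comes within a constant of the best PLBF once $m$ is of order $d/F$. For $d=\Omega(\log\log(1/F))$, no filter of any design does with fewer samples, up to a constant factor.

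Now suppose the class contains the true posterior and there are equally many keys and sampled queries. Then log loss also needs $\Theta(d/F)$ samples, but squared loss needs $\Theta(d/F^2)$. The best up-weighting of the queries lowers this only to $\Theta(d/F^{4/3})$. The squared-loss lower bounds hold for decision trees on one feature. If the class need not contain the posterior, every $f$-divergence fixed independently of $F$, including KL, can lose almost the entire saving.

## 1 Introduction

A Bloom filter stores a set of keys approximately: it accepts every key, and accepts a non-key with probability at most $F$ [Bloom 1970]. Without further knowledge, this takes about $\log(1/F)$ space per key [Carter et al. 1978]. Learned Bloom filters reduce the cost by using a model that scores how much a query resembles a key [Kraska et al. 2018; Mitzenmacher 2018; Dai and Shrivastava 2020].

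The PLBF [Vaidya et al. 2020] divides the scores into regions and gives each region its own backup filter. For small $F$, it saves the KL divergence between the key and query distributions over the regions. That analysis takes the model and the query distribution as given. In practice both come from a sample, which raises three questions.

**How much of the divergence can be realized?** A large saving requires a region that holds many keys and receives very few queries. A sample can establish this only to a limited precision.

**What does squared loss cost?** Squared loss barely distinguishes a score of $0.99$ from one of $0.9999$. For small $F$, the optimal backup filters at these two posteriors differ by over six bits per key.

**Should the divergence be the loss?** Vaidya et al. suggest this in their Section 3.3.1. They report no significant gain over squared loss and leave the matter open.

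Later work speeds up the choice of regions for a fixed model [Sato and Matsui 2024], compares classifiers experimentally [Malchiodi et al. 2022], and proves space lower bounds for known distributions [Bercea et al. 2022]. We know of no earlier bounds on how the training loss affects a filter's space.

We answer all three questions using a *capped divergence*, which gives no credit for likelihood ratios above a cap $R$. With $m$ sampled queries, the cap $m/d$ can be reached (Theorem 1), and in the worst case no data structure gets beyond it (Theorem 2). Squared loss reaches only $\sqrt{m/d}$, so it can forfeit half of the attainable saving (Theorems 3 and 4).

Table 1 lists the resulting sample sizes. Without the assumption that the class contains the posterior, the capped divergence keeps its guarantee, while the uncapped KL divergence fails (Theorem 5).

| Training method | Samples |
|---|---|
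| Any method and any data structure | $\Omega(d/F)$ |
| Capped divergence | $\Theta(d/F)$ |
| Log loss | $\Theta(d/F)$ |
| Squared loss | $\Theta(d/F^2)$ |
| Squared loss with weight $w\ge1$ on queries | $\Theta\big(d\,(w^2+1/(wF^2))\big)$ |
| The same with the best $w$, of order $F^{-2/3}$ | $\Theta(d/F^{4/3})$ |

*Table 1: Worst-case samples needed to come within one nat per key of the best PLBF. The class contains the posterior that the loss targets, there are equally many keys and sampled queries, $F$ is small, and $d\ge C\log\log(1/F)$ for a constant $C$.*

## 2 Background

### 2.1 Filters and Partitioned Learned Bloom Filters

We measure space in nats, so one bit is $\ln 2$ nats. Write $L=\ln(1/F)$ and $\ln^+x=\max(0,\ln x)$.

An element consists of a feature $z$ from a finite set $Z$ and an identifier from $\{1,\dots,U\}$. The builder receives $n$ keys with features drawn from $G$, and $m$ training queries with features drawn from $H$. All draws are independent and identifiers are uniform. We assume $U\ge n/F$, and discard features with $G(z)=H(z)=0$.

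The empirical distributions are $\hat G$ and $\hat H$. We write $E_G$ for an average under $G$, and $\mathbb E$ for expectation over the data and the builder's randomness.

A filter must accept all its keys. It is *valid* if its expected false positive rate under $H$ is at most $F$. Its *saving* is $L$ minus its expected space per key.

A *model* is a function $s:Z\to[0,1]$ taking at most $N$ values. It is chosen from a finite class $\mathcal M$, whose description length we define as
$$d=\ln\big(|\mathcal M|(N+1)\big).$$

A PLBF on $s$ assigns backup false positive rates $f:Z\to[0,1]$ that depend on $z$ only through $s(z)$. Following Vaidya et al., with optimal backup filters, we take its false positive rate to be $E_Hf$ and its space per key to be $E_{\hat G}\ln(1/f)$. We leave out the storage for the model and the table of rates.

### 2.2 Loss Functions

The *log loss* charges $\ln(1/s)$ for a key and $\ln(1/(1-s))$ for a training query. The *squared loss with weight* $w\ge1$ charges $(1-s)^2$ for a key and $ws^2$ for a training query. Their population minimizer is the posterior
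$$\eta_w(z)=\frac{G(z)}{G(z)+wH(z)},$$
where $w=1$ for log loss. An instance is *realizable* if $\eta_w\in\mathcal M$.

Two results in learning theory are closest to ours.

- [McAllester and Stratos 2020] show that a distribution-free lower confidence bound on KL divergence from $m$ samples is $O(\ln m)$. Their proof mixes a little of one distribution into the other. Theorem 2 combines this idea with the unseen-points argument of [Ehrenfeucht et al. 1989] and a Kraft inequality argument like that of [Bercea et al. 2022]. It bounds the space of arbitrary filters and captures the dependence on $d$.
- [Foster and Krishnamurthy 2021] give a class of two functions on which least squares has classification regret $\Omega(n^{-1/2})$, where log loss has a fast rate. The cause is that noise in one part of the domain hides signal in another. Theorem 4 exploits this effect through a tree's limited number of leaves. It finds the tight cost in filter space, with its dependence on $d$ and $w$.

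The correspondence between losses and divergences is developed in [Nguyen et al. 2009]. Clipping likelihood ratios is a known device in divergence estimation [Song and Ermon 2020], and losses that emphasize large ratios are studied in [Zellinger 2024].

## 3 Training with the Capped Divergence

### 3.1 General Formulation

For $R\ge1$ and distributions $P,Q$, define
$$D_R(P\|Q)=\max\{E_P\ln v:\ 0\le v\le R,\ E_Qv\le1\}.\tag{1}$$
Let $D_R^s$ be the same maximum over those $v$ that are nondecreasing functions of the score $s$. Put
$$\mathrm{OPT}_R=\max_{s\in\mathcal M}D_R^s(G\|H).$$

With $R=1/F$ and $f=Fv$, Eq. 1 is the rate optimization of Vaidya et al. Thus $\mathrm{OPT}_{1/F}$ is the saving of the best PLBF with monotone rates, designed from $G$ and $H$. The *regret* of a filter is $\mathrm{OPT}_{1/F}$ minus its saving.

Clearly $0\le D_R\le\ln R$. Replacing $v$ by $v/c$, or by $\sqrt v$, shows that
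$$D_{cR}\le D_R+\ln c\quad(c\ge1),\qquad D_{\sqrt R}\ge\tfrac12D_R.\tag{2}$$
The same inequalities hold for $D_R^s$.

Let $r=G/H\in[0,\infty]$. As in Vaidya et al., $D_R(G\|H)$ is attained by
$$v=\min(R,\lambda^*r)\qquad\text{for some }\lambda^*\in[1,\infty].\tag{3}$$
Indeed, if $H(r>0)\le1/R$, take $v=R\cdot\mathbf 1\{r>0\}$. Otherwise choose $\lambda^*$ so that $E_Hv=1$. Then $\lambda^*\ge1$ because $E_Hr\le1$, and $v$ maximizes $G\ln v-Hv/\lambda^*$ at every point.

This $v$ is nondecreasing in $\eta_w$. Hence $\mathrm{OPT}_R=D_R(G\|H)$ on realizable instances.

### 3.2 Design

Fix $1\le R\le\min(1/F,m/d)$ and let $\beta=\sqrt{Rd/m}\le1$. Given a model $s$, the procedure $\mathrm{Tune}_R(s)$ finds a maximizer $\hat v$ for $D_R^s(\hat G\|\hat H)$ and uses the rates
$$f=\frac{F\hat v}{(1+\beta)^2}.$$
The following lemma, proved in Appendix A, allows training and tuning on the same data.

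**Lemma 1.** *Let $s\in\mathcal M$ depend on the data in any way.*

*(a) $\mathrm{Tune}_R(s)$ is valid and saves at least $\mathbb E\,D_R^s(\hat G\|\hat H)-2\beta$.*

*(b) Let $v:Z\to[0,R]$ be a nondecreasing function of $s$, also possibly data-dependent. Then*
$$\mathbb E\,D_R^s(\hat G\|\hat H)\ge\mathbb E\big[E_{\hat G}\ln v-\ln^+E_Hv\big]-2\beta.$$

**Theorem 1.** *Let $m\ge d$ and $R=\min(1/F,m/d)$. Let $\hat s$ maximize $D_R^s(\hat G\|\hat H)$ over $\mathcal M$. For all $G,H$, realizable or not, $\mathrm{Tune}_R(\hat s)$ is valid and saves at least $\mathrm{OPT}_R-4\beta$. Its regret is at most*
$$\ln^+\frac d{mF}+4\min\left(1,\sqrt{\frac d{mF}}\right).$$

*Proof.* Apply Lemma 1(b) to a fixed pair $s,v$ attaining $\mathrm{OPT}_R$. The empirical value of $\hat s$ is at least that of $s$, so Lemma 1(a) gives the saving. Eq. 2 gives the regret. ∎

The theorem also holds for $k$ regions with arbitrary rates, measured against the best such PLBF, with $d=\ln|\mathcal M|+k\ln(2N)$. See Appendix A.

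### 3.3 A Lower Bound for Every Filter

We now allow any data structure. The builder outputs a string from a prefix-free code, and only this string is charged. The accepted set may depend on the string, on shared randomness, and even on the training queries. Computation is unrestricted.

The hard instances can be built around any pair of score distributions.

**Theorem 2.** *Let $g,h$ be distributions on $\{1,\dots,k\}$. Let $t$ be a positive integer with $\log_2L\le t\le m$, and let $p\in(0,1)$ make $t/p$ an integer. Set $R=\min(1/F,m/t)$.*

*There are a key distribution $G$, a family of query distributions, and a class $\mathcal M$ with*
$$d\le t\ln(e/p)+\ln(2k+1)$$
*such that every instance in the family is realizable with $w=1$, and the following holds. Any filter that is valid on the whole family has, on some member,*
$$\text{saving}\le D_R(g\|h)+6,\qquad\text{regret}\ge(1-p)\big(D_{1/F}(g\|h)-D_R(g\|h)\big)-6.$$

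*Proof.* **Construction.** Let $K=t/p$, $Z=[k]\times[K]$ and $\tau=t/(16m)$. For each $t$-element set $W\subseteq[K]$, put
$$G=g\times\mathrm{Unif}[K],\qquad H_W=(1-\tau)\,h\times\mathrm{Unif}[K]+\tau\,g\times\mathrm{Unif}(W).$$
Let $\mathcal M$ consist of the posteriors of these instances. There are at most $\binom Kt\le(e/p)^t$ of them, each with at most $2k$ values.

To bound the optimum, take the maximizer for $D_{1/F}(g\|h)$ outside $W$ and the maximizer for $D_R(g\|h)$ inside $W$. The resulting function has mean at most $1+\tau R\le17/16$ under $H_W$. Rescaling it gives
$$\mathrm{OPT}_{1/F}\ge(1-p)D_{1/F}(g\|h)+pD_R(g\|h)-\tfrac1{16}.\tag{4}$$

**The sample leaves $W$ uncertain.** Choose $W$ uniformly, and label each training query by the mixture component that produced it. Call a member of $W$ *seen* if the second component produced it at least once.

Any $j$ given members of $W$ are all seen with probability at most $m^j(\tau/t)^j=16^{-j}$. So the event $\Omega$ that at most $t/2$ members are seen has probability
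$$\pi\ge1-2^t\,16^{-t/2}=1-2^{-t}.$$

Condition on the labeled queries, the keys and the randomness. This fixes the accepted set, and the unseen part of $W$ is a uniform subset of the remaining indices. On $\Omega$, every index therefore belongs to $W$ with conditional probability at least $t/(2K)$.

Let $\alpha_i$ be the accepted fraction of the elements whose first coordinate is $i$. The keys have total query probability at most $n/U\le F$. By validity, the accepted set has expected query probability at most $2F$. Hence
$$\mathbb E\Big[\mathbf 1_\Omega\sum_i\big((1-\tau)h_i+\tfrac\tau2g_i\big)\alpha_i\Big]\le2F.$$
Put $b_i=h_i+g_i/R$ and $Y=\sum_ib_i\alpha_i$. Since $1/R\le F+16\tau$, we obtain
$$\mathbb E[\mathbf 1_\Omega Y]\le32\cdot2F+F=65F.\tag{5}$$

**Small $Y$ requires space.** Now fix $W$, the labeled queries and the randomness, and average only over the keys. Each string $M$, of length $|M|$ nats, determines an accepted set and a value $Y(M)$.

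For a fixed $M$ and a random key $x$ with first coordinate $i(x)$, the mean of $\mathbf 1\{x\text{ accepted}\}\,b_{i(x)}/g_{i(x)}$ is at most $Y(M)$. The output string accepts all $n$ independent keys. Summing over strings and using Kraft's inequality gives
$$\mathbb E\Big[e^{-|M|}\prod_{\text{keys }x}\frac{b_{i(x)}}{g_{i(x)}Y(M)}\Big]\le\sum_Me^{-|M|}\le1.$$
By Jensen's inequality,
$$\frac{\mathbb E|M|}n\ge-\sum_ig_i\ln\frac{g_i}{b_i}-\mathbb E\ln Y\ge-D_R(g\|h)-\mathbb E\ln Y.$$
The last step holds because $v_i=g_i/b_i$ is feasible in Eq. 1.

Use this bound on $\Omega$, and use $|M|\ge0$ elsewhere. By Eq. 5 and Jensen's inequality, the expected space per key, averaged over $W$, is at least
$$\pi\big(L-D_R(g\|h)\big)-\pi\ln65+\pi\ln\pi\ \ge\ L-D_R(g\|h)-5.6.$$
Here we used $2^{-t}L\le1$ and $\pi\ln\pi\ge-1/e$. Some $W$ needs at least the average, and Eq. 4 then gives the regret. ∎

When $g$ and $h$ have disjoint supports, $D_R(g\|h)=\ln R$. For fixed $p$, the regret is then at least $(1-p)\ln^+(d/(mF))-O_p(1)$. So the logarithmic term in Theorem 1 is optimal, including its leading constant.

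## 4 Evaluation of the Standard Losses

In Sections 4.1 and 4.2 we take $m=n$, and $\hat s$ is any exact minimizer of the total training loss over $\mathcal M$.

### 4.1 Guarantees on Realizable Instances

**Theorem 3.** *Consider a realizable instance and $1\le R\le1/F$. Put*
$$\xi=\frac dn\,R\quad\text{for log loss},\qquad\xi=\frac dn\Big(w^2+\frac{R^2}w\Big)\quad\text{for squared loss with weight }w.$$
*If $\xi\le1$, then $\mathrm{Tune}_R(\hat s)$ is valid and saves at least $D_R(G\|H)-O(\xi^{1/6})$. The implied constant is absolute.*

The proof is in Appendix B. Taking $R=1/F$ gives the upper bounds for these losses in Table 1.

For $w=1$ and $n\ge2d$, take $R=\min(1/F,\sqrt{n/(2d)})$. By Eq. 2, squared loss then saves at least $\frac12D_{\min(1/F,\,n/d)}(G\|H)-O(1)$. This is half of what Theorem 1 guarantees.

### 4.2 Squared Loss on Decision Trees

Both terms in the squared-loss bound are necessary. A decision tree on one ordered feature is a step function, and its size limits the number of jumps. We show that squared loss spends these jumps on noise.

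**Theorem 4.** *Let $w\ge1$. In each case below there is a realizable instance with one ordered feature taking $O(t)$ values. The class consists of all decision trees with at most $2t+2$ leaves and with leaf values in a fixed set of size at most four, so that $d=\Theta(t)$. The bounds apply to every valid PLBF on $\hat s$, with any number of regions, even if its rates are chosen with knowledge of $H$.*

*(a) For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, if $t\ge C$ and $n\ge Cwt$, then*
$$\text{saving}\le L-(1-\varepsilon)\Lambda+C,\qquad\mathrm{OPT}_{1/F}\ge L-\varepsilon\Lambda-1,$$
*where $\Lambda=\ln^+\!\big(F^{-1}\sqrt{t/(wn)}\big)$.*

*(b) There is a constant $C$ such that, if $t\ge C$, $n\ge Ct$, $F\le1/C$ and $w\ge C\sqrt{n/t}$, then the regret exceeds $1$.*

The proof is in Appendix C. The upper bounds on the saving also hold with arbitrary leaf values. For $w=1$, that is the tree of minimum Gini impurity.

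The two parts describe opposite failures. With a small weight, the tree cannot resolve likelihood ratios above $\sqrt{wn/t}$. With a large weight, fitting individual training queries is worth so much that the tree neglects moderate ratios.

**Corollary.** *There are constants $c,C>0$ with the following property. Suppose $w\ge1$, $F\le c$, $t\ge C$ and*
$$Ct\le n\le ct\Big(w^2+\frac1{wF^2}\Big).$$
*Then on one of these instances, squared loss with weight $w$ has regret greater than $1$.*

*Proof.* Let $C_a$ be the constant of part (a) for $\varepsilon=1/4$, and let $C_b$ be that of part (b). If $w\ge C_b\sqrt{n/t}$, apply (b).

Otherwise $n\ge C_awt$ when $C$ is large, and $ctw^2\le n/2$ when $c$ is small. Thus $n\le2ct/(wF^2)$, so $\Lambda\ge\frac12\ln\frac1{2c}$. By (a), the regret is at least $\Lambda/2-C_a-1$, which exceeds $1$ for small $c$. ∎

The minimum of $w^2+1/(wF^2)$ is $\Theta(F^{-4/3})$, which completes Table 1.

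The factor of one half is also tight. Take $w=1$ and $F=t/n$ in part (a), so that $\Lambda=L/2$. Squared loss saves at most $(\frac12+\varepsilon)L+O_\varepsilon(1)$. From the same data and the same class, log loss and the capped divergence each save at least $(1-\varepsilon)L-O(1)$.

### 4.3 Performance Without Realizability

Let $\varphi:(0,\infty)\to\mathbb R$ be convex and not affine. If a model has score distributions $(g_i)$ and $(h_i)$, its $f$-divergence is
$$D_\varphi=\sum_ih_i\,\varphi(g_i/h_i),$$
with the usual limits at zero masses. The proposal of Vaidya et al. is $\varphi(r)=r\ln r$. Minimizing log loss or squared loss with free leaf values also amounts to maximizing some $D_\varphi$ [Nguyen et al. 2009].

The next result involves no sampling. Divergences and savings are computed from $G$ and $H$.

**Theorem 5.** *For every such $\varphi$ and every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. For every $F\in(0,1)$ there is an instance with two binary models $s_1,s_2$ such that $D_\varphi$ strictly prefers $s_2$. A PLBF on $s_1$ saves at least $(1-\varepsilon)L-1$, while every valid PLBF on $s_2$ saves at most $C$.*

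*Proof.* Let the models be the two coordinates of $Z=\{0,1\}^2$, independent under both $G$ and $H$. We list masses in the order (score 1, score 0). Put $\sigma=\lim_{r\to\infty}\varphi(r)/r$.

Suppose first that $\varphi(0)$ or $\sigma$ is infinite. Give $s_1$ key masses $(1-\varepsilon,\varepsilon)$ and query masses $(F/2,1-F/2)$. Its divergence is finite, and the rates $(1,F/2)$ use space $\varepsilon(L+\ln2)$. We make the divergence of $s_2$ infinite as follows.

- If $\varphi(0)=\infty$, use key masses $(1,0)$ and query masses $(\frac12,\frac12)$. The saving is at most $\ln2$.
- If $\sigma=\infty$, use key masses $(\gamma,1-\gamma)$ with $\gamma=1/(1+L)$, and query masses $(0,1)$. The saving is at most $\gamma L\le1$.

Now suppose both are finite, and put $\psi(r)=\varphi(0)+\sigma r-\varphi(r)$. This function is concave and not identically zero, with $\psi(0)=0$ and $\psi(r)/r\to0$ as $r\to\infty$. Hence it is positive on $(0,\infty)$. Maximizing $D_\varphi$ means minimizing $\sum_{h_i>0}h_i\psi(g_i/h_i)$.

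Give $s_1$ key masses $(1-\varepsilon,\varepsilon)$ and query masses $(0,1)$. Its sum is $\psi(\varepsilon)$, and the rates $(1,F)$ use space $\varepsilon L$. Give $s_2$ key masses $(1,0)$ and query masses $(\gamma,1-\gamma)$. Its sum is $\gamma\psi(1/\gamma)$, which is below $\psi(\varepsilon)$ for some $\gamma$ independent of $F$. It saves at most $\ln(1/\gamma)$. ∎

## 5 Conclusion

The divergence is a worst-case optimal training objective for a PLBF once it is capped at $\min(1/F,m/d)$. Log loss has the same sample complexity on realizable instances. Squared loss is polynomially worse in $1/F$ for every weight $w\ge1$.

These results concern exact empirical optimization, and we have not optimized the constants. Greedy tree growth, random forests, and the size of these effects on real data remain to be studied.

## A Tuning on the Training Sample

We prove Lemma 1. Let $\mathcal A$ be the family of sets $\{z:s(z)>a\}$ with $s\in\mathcal M$ and $a$ real. It contains the empty set and has at most $e^d$ members. Define
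$$X=\max_{A\in\mathcal A}\big[(1-e^{-\beta})H(A)-\beta\hat H(A)\big],\qquad X'=\max_{A\in\mathcal A}\big[\beta\hat H(A)-(e^\beta-1)H(A)\big].$$
Both are nonnegative. By the binomial moment generating function, each bracket $B$ satisfies $\mathbb Ee^{mB}\le1$. Summing over $A$ and applying Jensen's inequality shows that $\mathbb EX$ and $\mathbb EX'$ are at most $d/m=\beta^2/R$.

If $v:Z\to[0,R]$ is nondecreasing in a model, then $v=\int_0^R\mathbf 1\{v>a\}\,da$, and all these level sets lie in $\mathcal A$. Therefore
$$(1-e^{-\beta})E_Hv\le\beta E_{\hat H}v+RX,\qquad\beta E_{\hat H}v\le(e^\beta-1)E_Hv+RX'.$$

For (a), apply the first inequality to $\hat v$. Since $1-e^{-\beta}\ge\beta/(1+\beta)$, we get $\mathbb EE_H\hat v\le(1+\beta)^2$, which is validity. The rates are at most $FR\le1$. The division by $(1+\beta)^2$ costs at most $2\beta$ per key.

For (b), let $v'=v/\max(1,E_Hv)$. Since $e^\beta-1\le\beta+\beta^2$, the second inequality gives $E_{\hat H}v'\le c$, where $c=1+\beta+RX'/\beta\ge1$. Thus $v'/c$ is feasible for the empirical problem. Finally, $\mathbb E\ln c\le\ln(1+2\beta)\le2\beta$. ∎

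The proof uses only closure under scaling and the number of level sets. Functions that are constant on $k$ score intervals have at most $|\mathcal M|(2N)^k$ level sets in total. This gives the $k$-region version of Theorem 1.

## B From Training Loss to Filter Space

We prove Theorem 3. Write $\theta=d/n$ and $\eta=\eta_w$. Since $R\le w^2+R^2/w$, both losses have $R\theta\le\xi\le1$, so Lemma 1 applies.

### B.1 Estimation error

This step is standard; see [Zhang 2006] for log loss. Let $\Delta(s)$ be the training loss of $s$ minus that of $\eta$. Suppose that $\mathbb Ee^{-\kappa\Delta(s)}\le e^{-cn\mathcal E(s)}$ for every $s$, where $\kappa,c>0$. Since $\Delta(\hat s)\le0$,
$$\mathbb Ee^{cn\mathcal E(\hat s)}\le\sum_se^{cn\mathcal E(s)}\,\mathbb Ee^{-\kappa\Delta(s)}\le|\mathcal M|.$$
Jensen's inequality then gives $\mathbb E\,\mathcal E(\hat s)\le\theta/c$.

**Log loss.** Put
$$\rho^2=(\sqrt s-\sqrt\eta)^2+(\sqrt{1-s}-\sqrt{1-\eta})^2,\qquad\mathcal E(s)=\sum_z(G+H)\rho^2.$$
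The numbers $E_G\sqrt{s/\eta}$ and $E_H\sqrt{(1-s)/(1-\eta)}$ sum to $2-\mathcal E/2$. The $n$th power of their product is $\mathbb Ee^{-\Delta/2}$, which is therefore at most $(1-\mathcal E/4)^{2n}\le e^{-n\mathcal E/2}$. Hence $\mathbb E\,\mathcal E(\hat s)\le2\theta$.

**Squared loss.** Put $a=|s-\eta|$ and $\mathcal E(s)=\sum_z(G+wH)a^2$. The excess loss on one key and one query has mean $\mathcal E$, absolute value at most $2w$, and second moment at most $8w\mathcal E$.

Take $\kappa=1/(16w)$ and use $e^{-y}\le1-y+y^2$ for $|y|\le1$. This gives $\mathbb Ee^{-\kappa\Delta}\le e^{-n\mathcal E/(32w)}$. Hence $\mathbb E\,\mathcal E(\hat s)\le32w\theta$.

### B.2 Error in the capped ratio

From now on $\rho$ and $a$ refer to $\hat s$. Let
$$\hat r=\frac{w\hat s}{1-\hat s},\qquad x=1+\min(r,R),\qquad\hat x=1+\min(\hat r,R).$$
Both $x$ and $\hat x$ lie in $[1,2R]$. An underestimate costs space and an overestimate costs false positives, so we measure the error by
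$$T=E_G\big(\ln^+(x/\hat x)\big)^2+E_H\big(\max(0,\sqrt{\hat x}-\sqrt x)\big)^2.$$
We claim that $\mathbb ET=O(\xi)$.

**Log loss.** We have $|x^{-1/2}-\hat x^{-1/2}|\le\rho$. Thus $\ln^+(x/\hat x)\le2\sqrt x\,\rho$ and $(\sqrt{\hat x}-\sqrt x)^2\le x\hat x\rho^2$. Since $Hx\le G+H$, it follows that $T\le8R\,\mathcal E(\hat s)$.

**Squared loss.** If $y\le y'$ are finite and both lie between $1+r$ and $1+\hat r$, then
$$a\ge\frac{w(y'-y)}{(y-1+w)(y'-1+w)}.$$
In particular,
$$y'-y\le4wa\quad\text{if }y'\le w+1,\qquad y'-y\le\frac{4ayy'}w\quad\text{if }y\ge w+1.$$

When $x\ne\hat x$, the interval between them lies between $1+r$ and $1+\hat r$. Cut it at $w+1$ into a low piece and a high piece, either of which may be empty. Write $[y,y']$ for the piece under consideration.

- *Case $\hat x<x$, low piece.* Extend the piece up to $y'=1+\min(r,w)$. Then $G/y'\le(G+wH)/w$. Using $\ln^2(y'/y)\le(y'-y)^2/(yy')$, we get $G\ln^2(y'/y)\le16w(G+wH)a^2$.
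- *Case $\hat x<x$, high piece.* Here $\ln(y'/y)\le(y'-y)/y\le8Ra/w$. So $G\ln^2(y'/y)\le64(R/w)^2Ga^2$.
- *Case $\hat x>x$, low piece.* Here $H(\sqrt{y'}-\sqrt y)^2\le16w^2Ha^2\le16w(G+wH)a^2$.
- *Case $\hat x>x$, high piece.* Here $y=1+\max(r,w)$, so $Hy\le2(G+wH)$. Also $(\sqrt{y'}-\sqrt y)^2\le(y'-y)^2/y'\le64a^2yR^2/w^2$. So $H(\sqrt{y'}-\sqrt y)^2\le128(R/w)^2(G+wH)a^2$.

Combining the two pieces loses a factor of at most two. Thus $T=O(w+R^2/w^2)\,\mathcal E(\hat s)$, and the claim follows from B.1.

### B.3 Choosing the rates

Let $\varepsilon=\xi^{1/6}$ and $\lambda=\min(\lambda^*,1/\varepsilon)$, with $\lambda^*$ from Eq. 3. For $0<\mu<\lambda^*$,
$$G(\mu r<R)\le\frac{E_H\min(R,\mu r)}\mu\le\frac1\mu.$$
So $\mu\mapsto E_G\ln\min(R,\mu r)$ has derivative at most $\mu^{-2}$ on this range. Lowering $\lambda^*$ to $\lambda$ therefore loses at most $\varepsilon$.

Define $\phi(y)=\min(R,\varepsilon+\lambda(y-1))$ for $y\ge1$. Since $\lambda\ge1$, we have $\phi(x)=\min(R,\varepsilon+\lambda r)$. Hence
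$$E_G\ln\phi(x)\ge D_R(G\|H)-\varepsilon,\qquad E_H\phi(x)\le1+\varepsilon.$$

The function $\phi$ is nondecreasing and $\varepsilon^{-1}$-Lipschitz. Also $\ln\phi(y)$ is $\varepsilon^{-2}$-Lipschitz in $\ln y$, because $\varepsilon+\lambda(y-1)\ge\varepsilon y$.

Take $v=\phi(\hat x)$, which is nondecreasing in $\hat s$. By Cauchy–Schwarz and $E_Hx\le2$,
$$E_G\ln v\ge D_R(G\|H)-\varepsilon-\varepsilon^{-2}\sqrt T,\qquad E_Hv\le1+\varepsilon+\varepsilon^{-1}\big(T+2\sqrt{2T}\big).$$
Since $\mathbb ET=O(\varepsilon^6)$, all the error terms have expectation $O(\varepsilon)$.

Finally, $\ln v$ is one of at most $|\mathcal M|$ fixed functions, each with values in an interval of length $\ln(R/\varepsilon)$. Hoeffding's maximal inequality gives
$$\mathbb E\big[E_G\ln v-E_{\hat G}\ln v\big]\le\ln(R/\varepsilon)\sqrt{\theta/2}\le\sqrt{R\theta/\varepsilon}\le\varepsilon.$$
Lemma 1, with $\beta\le\varepsilon^3$, completes the proof. ∎

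## C The Decision Tree Instances

We prove Theorem 4. Put $\delta=t/n$. The feature values, called *cells*, come in the following order.

1. One cell has no keys and takes all query mass not assigned below.
2. Next are $C_0t$ *noise cells*, each with key mass $\kappa/(16n)$ and query mass $1/n$. Here $C_0$ is a large even absolute constant, and $1\le\kappa\le w$.
3. Last are the *signal cells* $A_1,B_1,\dots,A_t,B_t$. The $A_j$ share equally all key mass not assigned elsewhere.

The allowed leaf values are $0$, $1$ and the values of $\eta_w$. In both instances below, there are at most four of these. The posterior has at most $2t+1$ jumps, so it belongs to $\mathcal M$. Also $2^{2t}\le|\mathcal M|\le4^{|Z|}$, so $d=\Theta(t)$.

By taking $C$ large, we ensure that $|Z|\le n$ and that the noise cells have total mass at most $1/4$ under each of $G$ and $H$.

### C.1 Squared loss spends its jumps on noise

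Call the pair $A_j,B_j$ *split* if $\hat s(A_j)\ne\hat s(B_j)$. Let $J$ be the number of split pairs.

Fix $c\in\{0,1\}$. Let $\Gamma$ be the training loss of the constant $c$ on the signal cells, minus the least loss obtainable there with a separate real value for each cell.

**Lemma 2.** $\mathbb EJ\le256\,\mathbb E\Gamma/\kappa+O(1)$.

*Proof.* Group the noise cells into disjoint adjacent pairs. Call a pair *useful* if:

- its first cell has at least $\kappa/32$ keys and no training query, and
- its second cell has at most $\kappa/8$ keys and at least one training query.

First let all counts be independent Poisson variables with the same means. The two key conditions hold with probabilities at least $1/68$ and $1/2$, by the Paley–Zygmund and Markov inequalities. The query conditions hold with probabilities $1/e$ and $1-1/e$. For large $C_0$, Chebyshev's inequality gives at least $4t$ useful pairs, except with probability $O(1/t)$.

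The actual counts are these Poisson counts conditioned on both totals being $n$. Each total equals $n$ with probability $\Theta(n^{-1/2})$. Each count outside the noise cells is Poisson with mean at least $n/2$, so it takes any given value with probability $O(n^{-1/2})$. Conditioning therefore multiplies the probability of any event on the noise cells by $O(1)$. The failure probability remains $O(1/t)$, and failure contributes $O(1)$ to $\mathbb EJ$.

Now suppose there are $4t$ useful pairs and $J\ge1$. Since $\hat s$ has at most $2t+1$ jumps, it is constant on at least $t$ of these pairs. Replace $\hat s$ by $c$ on the signal cells. This frees at least $J-1$ jumps and raises the loss by at most $\Gamma$.

With two jumps, we can change one cell in a useful pair on which $\hat s$ is constant.

- If the common value is at most $1/2$, set the first cell to $1$. The loss falls by at least $\kappa/128$.
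- Otherwise set the second cell to $0$. The loss falls by at least $w/4-\kappa/8\ge\kappa/8$.

Do this in $\lfloor(J-1)/2\rfloor$ pairs. The result is still in $\mathcal M$, so minimality of $\hat s$ gives $\lfloor(J-1)/2\rfloor\,\kappa/128\le\Gamma$. Hence $J\le2+256\Gamma/\kappa$. ∎

The lemma needs only that $0$ and $1$ are allowed leaf values.

Each set $A_j\cup B_j$ has key mass at most $1/t$. Its empirical key mass differs from its true mass by at most $(tn)^{-1/2}$ in expectation. So the expected fraction of keys in split pairs is at most
$$\frac{\mathbb EJ}t+\sqrt\delta.\tag{6}$$

### C.2 Bounding the saving

Partition $Z$ into single cells, except that each unsplit pair forms one part. For $z$ in a part $P$ with $G(P)>0$, let $q(z)=\min(1/F,\,G(P)/H(P))$.

**Lemma 3.** *Every valid PLBF on $\hat s$ saves at most $\mathbb EE_{\hat G}\ln q+\ln4$.*

*Proof.* The rates $f$ are constant on each part, so $E_G[f/(Fq)]\le1+E_Hf/F$. By validity, this has expectation at most $2$. Jensen's inequality gives
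$$E_{\hat G}\ln\frac f{Fq}\le\mathrm{KL}(\hat G\|G)+\ln E_G\frac f{Fq}.$$
Moreover,
$$\mathbb E\,\mathrm{KL}(\hat G\|G)\le\ln\mathbb E\sum_{z:\,G(z)>0}\frac{\hat G(z)^2}{G(z)}\le\ln\Big(1+\frac{|Z|}n\Big)\le\ln2.$$
The saving is $\mathbb EE_{\hat G}\ln(f/F)$, so the lemma follows. ∎

### C.3 Large ratios: part (a)

Choose $p\le1/4$ to be a small multiple of $\varepsilon$. Take $C$ large enough that $t\ge1/p$ and $w\delta\le(p/C_0)^2$. Set $\kappa=w$ and $u=\sqrt{\delta/w}$.

Give each $B_j$ key mass $p/t$ and query mass $pu/t$. The $A_j$ have no query mass. The noise cells have total key mass at most $p$, and total query mass $C_0\delta=C_0u\sqrt{w\delta}\le pu$.

Use $c=1$ in Lemma 2. The $A_j$ contribute nothing to $\Gamma$. A cell $B_j$ with $a$ keys and $b$ training queries contributes
$$wb-\frac{awb}{a+wb}=\frac{w^2b^2}{a+wb}\le\frac{w^2b^2}{a+1},$$
and an empty cell contributes zero.

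The counts $a$ and $b$ are independent binomials with means $p/\delta$ and $pu/\delta$. We use the binomial bounds $\mathbb E\frac1{a+1}\le1/\mathbb Ea$ and $\mathbb Eb^2\le(\mathbb Eb)^2+\mathbb Eb$. They give
$$\frac{\mathbb E\Gamma}t\le w^2\Big(\frac{pu^2}\delta+u\Big)=w\big(p+\sqrt{w\delta}\big)\le2pw.$$
By Lemma 2 and Eq. 6, an expected fraction $1-O(p)$ of the keys lies in unsplit pairs.

These keys have $q\le1/(pu)$. Put $\Lambda'=\ln^+(pu/F)$. Lemma 3 bounds the saving by
$$L-(1-O(p))\Lambda'+\ln4.$$

For the optimum, use rate $1$ on the $A_j$ and rate $0$ on the first cell. The remaining cells have key mass at most $2p$ and query mass at most $2pu$. Give them rate $\min(1,F/(2pu))$. By realizability,
$$\mathrm{OPT}_{1/F}\ge L-2p(\Lambda'+\ln2).$$
Since $\Lambda-\ln(1/p)\le\Lambda'\le\Lambda$, part (a) follows. ∎

### C.4 Moderate ratios: part (b)

Here $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in the other parameters.

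Set $\kappa=\delta^{-1/2}\le w$ and $u=1/100$. Give each $A_j$ query mass $u/t$. Give each $B_j$ no keys and query mass $1/(2t)$. The noise cells have total key mass $O(\sqrt\delta)$.

Use $c=0$ in Lemma 2. The $B_j$ contribute nothing to $\Gamma$. A nonempty cell $A_j$ with $a$ keys and $b$ training queries contributes
$$\frac{a^2}{a+wb}\le a\,\mathbf 1\{b=0\}+\frac{2a^2}{w(b+1)}.$$
We have $\mathbb Ea\le1/\delta$, $\mathbb Ea^2\le2/\delta^2$ and $\mathbb Eb=u/\delta$. Therefore
$$\frac{\mathbb E\Gamma}{\kappa t}\le\frac{e^{-u/\delta}}{\sqrt\delta}+\frac4{uw\sqrt\delta}=o(1).$$
By Lemma 2 and Eq. 6, an expected fraction $o(1)$ of the keys lies in split pairs.

Keys in split pairs have $q\le100$, and keys in unsplit pairs have $q\le2$. The noise cells add at most $O(\sqrt\delta)\ln\kappa=o(1)$ to $\mathbb EE_{\hat G}\ln q$. Lemma 3 bounds the saving by $\ln8+o(1)$.

On the other hand, the function equal to $50$ on the $A_j$ and $1/2$ elsewhere is feasible for $D_{1/F}(G\|H)$. Thus $\mathrm{OPT}_{1/F}\ge\ln50-o(1)$. Since $\ln(50/8)>1.8$, the regret exceeds $1$ for large $C$. ∎
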